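# Limits of Compiling Supportedly Stable Answer Sets before Grounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregates and other generalized atoms in answer set programming are usually interpreted by the FLP semantics. Alviano and Faber proposed an alternative, the supportedly stable or SFLP semantics. For finite propositional programs they showed that the two have the same complexity, and they proposed one-to-one compilations of both into standard disjunctive programs. We show that this parallel fails for programs with variables, where FLP still has a one-to-one compilation.

We give a fixed function-free program that has at most one SFLP answer set on every database. On databases with a prime number $n$ of constants, each of its function-free compilations without built-in order or arithmetic has at least $n!/c^n$ answer sets, where $c$ depends on the compilation. A factor of $n!$ always suffices. The proof shows that every permutation group of degree $n$ and order above $(4m)^{4n}$ contains an alternating group of degree $m+1$ acting diagonally.

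With function symbols, some programs have no SFLP compilation at all, and answer set existence is $\Sigma^1_2$-complete, against $\Sigma^1_1$ for FLP. All lower bounds are unconditional and use only normal rules and one aggregate over two propositional atoms.

## Introduction

Practical languages for answer set programming (ASP) include aggregates, external atoms and similar constructs, collectively called generalized atoms. Their use in recursion is commonly governed by the FLP semantics (Faber, Leone, and Pfeifer 2011), which rejects a model if some proper subset of it satisfies the reduct. Alviano and Faber (2014; 2015) argued that this rejects too much. Their example is

$$P_1:\qquad a \leftarrow \mathit{COUNT}(\{a,b\})\neq 1,\qquad b \leftarrow \mathit{COUNT}(\{a,b\})\neq 1 .$$

Applying these rules to the empty set yields the fixpoint $\{a,b\}$. It is nevertheless rejected because of $\{a\}$ and $\{b\}$, neither of which is supported. Their SFLP semantics lets only supported models of the reduct reject a candidate.

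This change appears to cost nothing. For finite propositional programs, Alviano and Faber (2014) showed that answer set existence remains $\Sigma^P_2$-complete. For atomic heads and bodies in disjunctive normal form, they also proposed compilations of both semantics into standard disjunctive programs, designed to preserve answer sets one-to-one. Later work gave a polynomial, faithful and modular rewriting of common aggregates under FLP (Alviano, Faber, and Gebser 2015), and further variants of the semantics (Alviano and Faber 2019). We know of no published lower bound on compiling SFLP.

In ASP one normally writes a single program with variables and runs it on many databases. We ask whether such a program can be compiled once, before grounding. For FLP it can. For SFLP we prove two lower bounds, both for programs that consist of normal rules and one copy of $P_1$.

The first concerns function-free programs without built-in order or arithmetic. Here a compilation exists, as one would expect from the fact that disjunctive Datalog captures $\Sigma^P_2$ (Eiter, Gottlob, and Mannila 1997). However, it guesses an order of the $n$ constants, and so repeats each answer set $n!$ times. We show that this is unavoidable up to a factor $2^{O(n)}$. The second concerns programs with function symbols. For these, even a countably infinite, non-computable target program does not suffice. Table 1 gives a summary.

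| | FLP | SFLP |
|---|---|---|
| Function-free, no built-in order: copies of each answer set, worst case | $1$ | between $n!/2^{O(n)}$ and $n!$ |
| Function symbols: compilation | one-to-one | none in general |
| Function symbols: answer set existence | $\Sigma^1_1$-complete | $\Sigma^1_2$-complete |

*Table 1: The two semantics on programs with variables.*

We first recall the two semantics. We then study what $P_1$ adds to normal programs, derive the bounds on compilation, and close with related work and open questions.

## Syntax and Semantics

### Propositional Programs

An *interpretation* is a subset of a countable set of propositional atoms. A *generalized atom* is a Boolean function on interpretations that depends on finitely many atoms. A *rule* $r$ has the form $H(r)\leftarrow B(r)$, where $H(r)$ is a finite set of atoms, read as a disjunction, and $B(r)$ is a generalized atom. A *propositional program* is a countable set of rules.

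A rule is *standard* if its body is a conjunction of literals $p$ and ${\sim}p$. A standard rule is *normal* if it has at most one head atom, and *definite* if it has exactly one and no negation.

We write $I\models r$ if $I\not\models B(r)$ or $I\cap H(r)\ne\emptyset$. A model $I$ of $P$ is *supported*, written $I\models_s P$, if each $p\in I$ has a rule $r\in P$ with $I\models B(r)$ and $I\cap H(r)=\{p\}$. The *reduct* of $P$ is $P^I=\{r\in P\mid I\models B(r)\}$. The symbol $\subset$ denotes proper inclusion.

**Definition 1 (FLP and SFLP Answer Sets).** $I\in FLP(P)$ if $I\models P$ and no $J\subset I$ has $J\models P^I$. Similarly, $I\in SFLP(P)$ if $I\models_s P$ and no $J\subset I$ has $J\models_s P^I$.

FLP answer sets are supported, since deleting an unsupported atom leaves a model of the reduct. For standard programs they are the usual stable models, and we call them simply answer sets.

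**Example 1.** The models of $P_1$ over $a,b$ are $\{a\}$, $\{b\}$ and $\{a,b\}$. Only the last is supported. Thus $FLP(P_1)=\emptyset$ and $SFLP(P_1)=\{\{a,b\}\}$.

### Programs with Variables

A *program with variables* is a finite set of rules whose atoms are built from predicates and terms. Each body is a fixed Boolean function of a finite list of such atoms. A rule may carry side conditions $X\ne Y$, which restrict its ground instances. There are no other built-ins, and in particular no order on constants. We do not require safety.

Predicates that occur in no head are *input predicates*. A *database* $D$ for $P$ is a finite set of function-free facts over them. The propositional program $P[D]$ consists of $D$ and all ground instances of $P$ over the Herbrand universe of $P\cup D$, which we assume nonempty. A program without input predicates is identified with $P[\emptyset]$.

## Properties

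Our constructions rest on one observation: under SFLP, the program $P_1$ can test whether a definite program has a supported model of a prescribed kind. The test adapts the saturation technique of Eiter and Gottlob (1995).

**Definition 2 (Test Program).** Let $T$ be a set of atoms containing $a$ and $b$. Let $G$ be a standard program that mentions no atom of $T$ and whose supported models are all answer sets. Let $C$ be a definite program with all heads in $T$. Then

$$test(G,C,T)=G\cup C\cup P_1\cup\{p\leftarrow b\mid p\in T\setminus\{b\}\}\cup\{\leftarrow{\sim}b\}.$$

A *witness* for an answer set $M$ of $G$ is a supported model of $C\cup M$ that contains $a$ but not $b$. Here $M$ is read as a set of facts.

**Proposition 1.** *The SFLP answer sets of $test(G,C,T)$ are exactly the sets $M\cup T$ such that $M$ is an answer set of $G$ without a witness.*

*Proof.* Call the program $P$. Every model of $P$ contains $b$, and hence $T$. Only rules of $G$ can support atoms outside $T$. So every supported model has the form $I=M\cup T$, where $M$ is a supported model, and thus an answer set, of $G$. Conversely, each such $I$ is a supported model of $P$, since $P_1$ supports $b$ and $b$ supports the rest of $T$.

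Fix such an $I$, and let $J\subset I$ satisfy $P^I$. Then $J\setminus T$ satisfies $G^M$, so it equals $M$. If $b\in J$, the rules $p\leftarrow b$ give $J=I$. Hence $b\notin J$, and $P_1$ forces $a\in J$. Therefore

$$M\cup\{a\}\subseteq J\subseteq I\setminus\{b\}.$$

Every witness for $M$ also satisfies these inclusions.

Now take any $J$ that satisfies them. It is a model of $G^M$, which supports the atoms of $M$. The bodies of $P_1$ and of the rules $p\leftarrow b$ are false in $J$, and the constraint is not in $P^I$. Every rule of $C$ whose body is true in $J$ belongs to $P^I$, because $C$ is definite. Thus $J\models_s P^I$ if and only if $J\models_s C\cup M$. ∎

**Example 2.** Let $\psi(X,Y)$ be a CNF with clauses $c_1,\dots,c_k$, and represent a literal $\neg z$ by an atom $z'$. Let $G$ contain $x\leftarrow{\sim}x'$ and $x'\leftarrow{\sim}x$ for $x\in X$. Let $C$ contain

- $y\leftarrow y$, $\ y'\leftarrow y'$ and $b\leftarrow y,y'$ for $y\in Y$;
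- $c_j\leftarrow l$ for each literal $l$ of $c_j$;
- $a\leftarrow c_1,\dots,c_k$.

Let $T$ consist of $a$, $b$ and the atoms $y,y',c_j$. An assignment to $X$ has a witness exactly if it extends to a model of $\psi$. So the test program has an SFLP answer set exactly if $\exists X\forall Y\neg\psi$ is true. The $\Sigma^P_2$-hardness result of Alviano and Faber thus needs only one non-standard body.

### A Function-Free Program for the Primes

Let $D_n$ consist of the facts $d(c)$ for $n$ distinct constants $c$. Consider the following definite rules:

$$
\begin{array}{rrcl}
(1)& next(X,Y)&\leftarrow& next(X,Y),\ next(Y,Z)\\
(2)& miss(U,X,Y)&\leftarrow& next(X,Y),\ d(U),\ U\ne Y\\
(3)& miss(U,X,Z)&\leftarrow& miss(U,X,Y),\ miss(U,Y,Z)\\
(4)& b&\leftarrow& miss(U,X,X)\\
(5)& e(X',Y')&\leftarrow& e(X,Y),\ next(X,X'),\ next(Y,Y')\\
(6)& e(X,Z)&\leftarrow& e(X,Y),\ e(Y,Z)\\
(7)& b&\leftarrow& e(X,Y),\ next(X,Y)\\
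(8)& a&\leftarrow& e(X,Y),\ next(Z,Z'),\ X\ne Y
\end{array}
$$

The program $P_{prime}$ consists of these rules, $P_1$, the constraint $\leftarrow{\sim}b$, and

$$a\leftarrow b,\qquad next(X,Y)\leftarrow b,\qquad miss(U,X,Y)\leftarrow b,\qquad e(X,Y)\leftarrow b.$$

Its only input predicate is $d$. Each $P_{prime}[D_n]$ is a test program with $G=D_n$, so it has at most one SFLP answer set.

**Proposition 2.** *For $n\ge2$, $P_{prime}[D_n]$ has an SFLP answer set if and only if $n$ is prime.*

*Proof.* By Proposition 1, we must show that a witness exists exactly if $n$ is composite.

Let $J$ be a witness. Since $a$ is supported, $J$ contains a $next$ edge and an atom $e(x,y)$ with $x\ne y$. Every edge is supported by (1), and so is followed by an edge. Hence there is a simple directed cycle, possibly a loop. If a constant $u$ were not on this cycle, rules (2)–(4) would derive $b$.

We may therefore identify the constants with $\mathbb Z_n$ so that $next(i,i+1)\in J$ for all $i$. Put $\delta=y-x\neq0$. Rule (5) gives $e(i,i+\delta)$ for all $i$, and (6) then gives $e(0,j\delta)$ for all $j\ge1$. If $n$ were prime, we would obtain $e(0,1)$, and then $b$ by (7). So $n$ is composite.

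Conversely, let $q$ divide $n$, with $1<q<n$, and identify the constants with $\mathbb Z_n$. Let $J$ consist of $D_n$, the atom $a$, all $next(i,i+1)$, all $e(i,j)$ with $i\equiv j\pmod q$, and the $miss$ atoms derivable from these by (2) and (3).

An atom $miss(u,i,j)$ is derived only if some nonempty walk from $i$ to $j$ never enters $u$. A nonempty closed walk enters every vertex, so no instance of (4) has a true body. Neither does any instance of (7), as $q>1$. The other rules are satisfied by construction. The $next$ atoms are supported by (1), the $miss$ atoms by their derivations, the $e$ atoms by (5), and $a$ by (8) with $e(0,q)$. So $J$ is a witness. ∎

This answer set is of the kind that motivated SFLP: it is the fixpoint reached from $\emptyset$ by applying the rules twice.

### Function Symbols

We view interpretations as points of Cantor space. See Rogers (1967) for the classes $\Pi^0_2$, $\Sigma^1_k$ and $\Pi^1_k$, and Kechris (1995) for analytic sets. The following compactness argument follows Eiter and Gottlob (1997), who treated standard programs.

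**Proposition 3.** *For every propositional program $P$, the set $FLP(P)$ is $G_\delta$. If $P$ is the grounding of a program with variables, then $FLP(P)$ is $\Pi^0_2$, uniformly in that program.*

*Proof.* A model $I$ is in $FLP(P)$ exactly if, for each $p\in I$, no $J\subseteq I\setminus\{p\}$ satisfies $P^I$. Each rule depends on finitely many atoms. By compactness, the condition for $p$ holds exactly if there is a finite $P_0\subseteq P$ such that no $J\subseteq I\setminus\{p\}$ satisfies $P_0^I$. Given $p$ and $P_0$, this is decidable from finitely many bits of $I$. So is satisfaction of any single rule. ∎

The argument fails for SFLP, because an atom may have infinitely many potential supporting rules. Definition 1 only gives the bound $\Pi^1_1$, and this bound is attained.

**Theorem 1.** *From an index of a $\Pi^1_1$ set $\mathcal C\subseteq 2^{\mathbb N}$ one can compute a program with variables $P_{\mathcal C}$ such that $I\mapsto\{i\mid x(i)\in I\}$ is a bijection from $SFLP(P_{\mathcal C})$ onto $\mathcal C$. The program consists of $P_1$ and normal rules, and uses one constant and one unary function symbol.*

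*Proof.* Represent numbers by the terms $0,s(0),\dots$, and identify sets with their characteristic functions. Kleene's normal form effectively provides a primitive recursive relation $\rho$ such that

$$X\notin\mathcal C\iff\exists f\in\mathbb N^{\mathbb N}\ \forall \ell\ \ \rho(X{\restriction}\ell,\,f{\restriction}\ell).$$

Code pairs of finite sequences primitive recursively, with $0$ coding the pair of empty sequences. Let $E(u,u',\ell,\epsilon)$ say that $u$ codes a pair $(\sigma,\tau)$ of sequences of length $\ell$ satisfying $\rho$, and that $u'$ codes $(\sigma\epsilon,\tau j)$ for some $j$. This relation is primitive recursive. Call $(u,u')$ an *$X$-edge* if $E(u,u',\ell,X(\ell))$ holds for some $\ell$. Then $X\notin\mathcal C$ exactly if an infinite path of $X$-edges starts at $0$.

Take a primitive recursive derivation of the characteristic function of $E$, and introduce a predicate for the graph of each function in it. Initial functions are given by facts. Composition and recursion are given by

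$$
\begin{array}{rcl}
h(\bar X,Z)&\leftarrow& g_1(\bar X,Y_1),\dots,g_k(\bar X,Y_k),\ f(\bar Y,Z)\\[3pt]
h(0,\bar X,Z)&\leftarrow& f(\bar X,Z)\\
h(s(N),\bar X,Z)&\leftarrow& h(N,\bar X,Y),\ g(N,\bar X,Y,Z).
\end{array}
$$

One more rule defines a predicate $edge$ for $E$. By induction on the derivation and on the recursion argument, every supported model gives each predicate its intended meaning. So the least model of these rules is their only supported model.

Let $G$ consist of these rules together with $x(N)\leftarrow{\sim}y(N)$ and $y(N)\leftarrow{\sim}x(N)$. It has exactly one supported model $M_X$ for each extension $X\subseteq\mathbb N$ of $x$, and each is an answer set. Let $C$ be

$$
\begin{array}{rcl}
p(U)&\leftarrow& p(V),\ edge(U,V,N,s(0)),\ x(N)\\
p(U)&\leftarrow& p(V),\ edge(U,V,N,0),\ y(N)\\
a&\leftarrow& p(0).
\end{array}
$$

Let $P_{\mathcal C}$ consist of $G$, $C$, $P_1$ and the rules $a\leftarrow b$, $\ p(U)\leftarrow b$ and $\leftarrow{\sim}b$. Its grounding is a test program with $T=\{a,b\}\cup\{p(u)\mid u\in\mathbb N\}$.

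A witness for $M_X$ contains $p(0)$, and following supporting rules from there yields an infinite path of $X$-edges. Conversely, suppose such a path starts at $0$. Then $M_X$, $a$, and all $p(u)$ such that an infinite path of $X$-edges starts at $u$ form a witness. So $M_X$ has no witness exactly if $X\in\mathcal C$, and Proposition 1 applies. ∎

The construction does not exploit the known sensitivity of SFLP to rules like $p\leftarrow p$. Once instances with a false $edge$ atom are dropped, its standard rules have no positive cycle.

**Corollary 1.** *For programs with variables and function symbols, existence of an SFLP answer set is $\Sigma^1_2$-complete, even if all rules outside $P_1$ are normal. Existence of an FLP answer set is $\Sigma^1_1$-complete.*

*Proof.* Membership follows from Definition 1 and Proposition 3. Every $\Sigma^1_2$ set of numbers has the form $\{i\mid\mathcal C_i\ne\emptyset\}$ for uniformly $\Pi^1_1$ sets $\mathcal C_i\subseteq2^{\mathbb N}$, so Theorem 1 gives hardness for SFLP. Existence of stable models is $\Sigma^1_1$-hard already for normal programs (Marek, Nerode, and Remmel 1994). ∎

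## Compilation

A compilation may use fresh predicates. We place no restriction on its size, and it need not be modular.

**Definition 3 (Compilation).** Let $\mathcal F\in\{FLP,SFLP\}$, and let $P$ be a program with variables. A standard program with variables $Q$ is an *$\mathcal F$-compilation* of $P$ if, for every database $D$ for $P$, restriction to the atoms of $P[D]$ maps the answer sets of $Q[D]$ onto $\mathcal F(P[D])$. It is *one-to-one* if this map is always injective.

For FLP, the idea of Alviano and Faber (2014) of moving negated atoms into the head works before grounding.

**Proposition 4.** *Every program with variables $P$ has a one-to-one FLP-compilation without new constants or function symbols.*

*Proof.* Let $r$ be a rule with variables $\bar X$ and body $A(\alpha_1,\dots,\alpha_k)$, and let $f_r$ be a fresh predicate. Read each $S\subseteq\{1,\dots,k\}$ as a truth assignment to the arguments of $A$. For each $S$, put into $Q$ one of the following rules, with the side conditions of $r$:

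$$
\begin{array}{rcll}
f_r(\bar X)&\leftarrow&\bigwedge_{i\in S}\alpha_i,\ \bigwedge_{i\notin S}{\sim}\alpha_i&\text{if }S\text{ falsifies }A,\\[3pt]
H(r)\vee\bigvee_{i\notin S}\alpha_i&\leftarrow&\bigwedge_{i\in S}\alpha_i,\ {\sim}f_r(\bar X)&\text{if }S\text{ satisfies }A.
\end{array}
$$

For a set $I$ of atoms of $P[D]$, let $F_I$ contain the atoms $f_r(\bar t)$ of those instances whose body is false in $I$. Every supported model of $Q[D]$ has the form $I\cup F_I$.

Consider the reduct for $I\cup F_I$, and let $J\subseteq I$ and $F\subseteq F_I$. Then $J\cup F$ satisfies $D$ and the reduct's rules of the second kind exactly if $J\models P[D]^I$. It satisfies those of the first kind if $F=F_I$, and for $J=I$ only then. Hence $I\cup F_I$ is a minimal model of its reduct exactly if $I$ is a minimal model of $P[D]^I$. ∎

For SFLP with function symbols, nothing of this kind is possible.

**Theorem 2.** *There is a program with variables and function symbols $P$, consisting of $P_1$ and normal rules, that has no SFLP-compilation. Indeed, for no countable propositional program $Q$ does restriction to the ground atoms of $P$ map $FLP(Q)$ onto $SFLP(P)$.*

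*Proof.* The set $\mathcal C$ of codes of well-founded trees on $\mathbb N$ is $\Pi^1_1$ and not analytic (Kechris 1995). Take $P=P_{\mathcal C}$. If $Q$ existed, then by Theorem 1 and Proposition 3 the set $\mathcal C$ would be a continuous image of a $G_\delta$ set, and so analytic. ∎

### Function-Free Programs

Without function symbols, a compilation can be obtained by the method of Eiter, Gottlob, and Mannila (1997).¹

**Proposition 5.** *Every function-free program $P$ has a function-free SFLP-compilation $Q$ such that each SFLP answer set of $P[D]$ is the restriction of exactly $n!$ answer sets of $Q[D]$. Here $n$ is the number of constants in $P\cup D$.*

*Proof.* Represent interpretations $I$ and $J$ by two copies of the predicates of $P$, with the input part of $I$ equal to $D$. A first-order sentence $\varphi(I,J)$, depending only on $P$, expresses that $I\models_s P[D]$ and that $J$ is not a proper subset of $I$ with $J\models_s P[D]^I$. So $I\in SFLP(P[D])$ exactly if $\varphi(I,J)$ holds for all $J$. Put $\varphi$ in negation normal form.

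The lower part of $Q$ guesses the non-input part of $I$ and a binary relation $<$, by pairs of rules $p(\bar X)\leftarrow{\sim}p'(\bar X)$ and $p'(\bar X)\leftarrow{\sim}p(\bar X)$. Constraints force $<$ to be a strict linear order. Stratified rules define equality, the endpoints and the successor relation. This part has one answer set for each pair $(I,<)$.

The upper part contains $t_p(\bar X)\vee f_p(\bar X)\leftarrow$ for each predicate $p$ of $P$. These atoms represent the positive and negative literals of $J$. Each subformula of $\varphi$ receives a predicate, defined by rules that use upper predicates only positively. Conjunction, disjunction and existential quantification are immediate, and universal quantification is evaluated along the successor relation. Let $ok$ be the atom for $\varphi$. Add rules deriving all upper atoms from $ok$, and the constraint $\leftarrow{\sim}ok$.

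Fix $(I,<)$, as we may by splitting (Lifschitz and Turner 1994). The only candidate answer set contains all upper atoms. If some $J$ falsifies $\varphi$, closing its representation under the subformula rules gives a smaller model of the reduct. Conversely, a smaller model omits $ok$ and contains the representation of some $J$, which must then falsify $\varphi$. So the candidate is an answer set exactly if $I\in SFLP(P[D])$. ∎

> ¹ We do not use the SFLP rewriting of Alviano and Faber (2014), which needs a correction. Let $A$ be ${\sim}a\vee b$. Then $\{a,b\}$ is an SFLP answer set of $\{a\leftarrow A;\ b\leftarrow b\}$. In their notation, however, $\{a,A^T\}$ satisfies the reduct of the rewritten program for $exp(\{a,b\})$.

Guessing an entire order looks wasteful, but our main result shows that little can be saved. From now on, the constants of $D_n$ are chosen outside the compiled program.

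**Theorem 3.** *Let $Q$ be a function-free SFLP-compilation of $P_{prime}$, with no built-ins other than $\neq$ and at most $v\geq1$ variables per rule. For every prime $n$, the program $Q[D_n]$ has at least*

$$\frac{n!}{(4v+4)^{4n}}$$

*answer sets, whereas $P_{prime}[D_n]$ has exactly one SFLP answer set.*

If there are few answer sets, each of them has many symmetries. We show that these include a particularly simple family, which allows the answer set to be enlarged.

**Definition 4 (Grid).** An *$m$-grid* of width $t\ge1$ for a permutation group $\Gamma$ is a family of distinct points $x_{i,j}$, for $0\le i\le m$ and $1\le j\le t$, with the following property. For every even permutation $\sigma$ of $\{0,\dots,m\}$, the group $\Gamma$ contains the permutation that sends each $x_{i,j}$ to $x_{\sigma(i),j}$ and fixes all other points. The points with first index $i$ form *row* $i$.

We use three published facts.

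- **(G1)** A primitive permutation group of degree $k$ that does not contain $\mathrm{Alt}(k)$ has order less than $4^k$ (Praeger and Saxl 1980).
- **(G2)** If a subgroup of a finite direct product of finite non-abelian simple groups projects onto every factor, it is a direct product of diagonal subgroups. Each of these projects isomorphically onto the factors in one class of a partition of the factors, and trivially onto the others (Scott 1980).
- **(G3)** For $k\ge7$, every automorphism of $\mathrm{Alt}(k)$ is conjugation by an element of $\mathrm{Sym}(k)$ (see Dixon and Mortimer 1996).

**Proposition 6.** *Let $m\ge2$. Every permutation group $\Gamma$ on $n$ points with $|\Gamma|>(4m)^{4n}$ has an $m$-grid.*

*Proof.* We first pass to a subgroup with well-behaved orbits. For $\Lambda\le\Gamma$, put

$$\Phi(\Lambda)=\log_{4m}|\Lambda|+4\sum_O\sqrt{|O|},$$

where $O$ ranges over all orbits of $\Lambda$, including fixed points. Choose $\Lambda$ to maximize $\Phi$. The trivial group has value $4n<\Phi(\Gamma)$, so $\Lambda$ is nontrivial.

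Let $O$ be an orbit of $\Lambda$ with more than one point. Choose a $\Lambda$-invariant partition of $O$ into $k\ge2$ blocks, with $k$ minimal. The blocks have a common size $s\ge1$, and $\Lambda$ induces a primitive group $R$ on them.

The kernel $K$ of this action has index $|R|$ in $\Lambda$. Its orbits refine the partition formed by these blocks and the other orbits of $\Lambda$. Splitting a set never decreases the sum of the square roots of the sizes. Hence

$$0\ \ge\ \Phi(K)-\Phi(\Lambda)\ \ge\ -\log_{4m}|R|+4\bigl(k\sqrt s-\sqrt{ks}\bigr).$$

Since $4(k-\sqrt k)\ge k$ for $k\ge2$, we obtain $|R|\ge(4m)^{k\sqrt s}>4^k$. By (G1), $R$ contains $\mathrm{Alt}(k)$. Using $|R|\le k^k$, $\ 4m>e^2$ and $e^{u-1}\ge u$, we also obtain

$$k\ \ge\ (4m)^{\sqrt s}\ \ge\ 4m\,e^{2(\sqrt s-1)}\ \ge\ 4ms\ \ge\ 8. \tag{9}$$

Next we align the orbits. Let $O_1,\dots,O_q$ be the orbits of $\Lambda$ with more than one point. Partition each $O_i$ as above into $k_i$ blocks of size $s_i$, and number the orbits so that $s_1$ is the largest block size. Write $k=k_1$ and $s=s_1$. Let $\pi:\Lambda\to\prod_i\mathrm{Sym}(k_i)$ be the action on all blocks.

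The commutator subgroup of $\pi(\Lambda)$ lies in $\prod_i\mathrm{Alt}(k_i)$ and projects onto each factor. By (G2), it has a subgroup $S\cong\mathrm{Alt}(k)$ that projects isomorphically onto the factors in some index set $L\ni1$, and trivially onto the others. In particular $k_i=k$ for $i\in L$. By (G3), the blocks of each $O_i$ with $i\in L$ can be numbered $1,\dots,k$ so that every element of $S$ induces the same permutation of the numbers in all these orbits. Let $W_u$ be the union of the blocks numbered $u$.

We now find elements that move only prescribed sets $W_u$. By Bertrand's postulate there is an odd prime $p$ with $s<p\le2s+1$. By (9), $k\ge m(p-1)+1$. So $S$ contains $p$-cycles $\sigma_1,\dots,\sigma_m$ that all move the number $1$ and whose supports are otherwise disjoint.

For each $h$, choose $g\in\Lambda$ with $\pi(g)=\sigma_h$. Then $g^p$ maps every block to itself. All blocks have fewer than $p$ points, so the order $N$ of $g^p$ is prime to $p$. Put $g_h=g^N$. This element has order $p$ and induces the $p$-cycle $\sigma_h^N$. Any block that it maps to itself has fewer than $p$ points, and is therefore fixed pointwise.

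Thus the support of $g_h$ is the union of the sets $W_u$ with $u$ moved by $\sigma_h$. Any two of the supports of $g_1,\dots,g_m$ meet exactly in $W_1$, and $g_h(W_1)\cap W_1=\emptyset$.

Finally we take commutators. Write $W_1=\{x_{0,1},\dots,x_{0,t}\}$ and put $x_{h,j}=g_h(x_{0,j})$. These points are all distinct. Let $\tau_{i,i'}$ exchange $x_{i,j}$ with $x_{i',j}$ for every $j$ and fix all other points. For distinct $h,h'\geq1$, the permutations $g_h$ and $\tau_{0,h}$ agree on the support of $g_{h'}$, so they conjugate $g_{h'}$ to the same element. Moreover, $g_{h'}$ sends row $0$ to row $h'$ and fixes row $h$ pointwise. Therefore

$$g_h\,g_{h'}\,g_h^{-1}g_{h'}^{-1}=\tau_{0,h}\,\bigl(g_{h'}\,\tau_{0,h}\,g_{h'}^{-1}\bigr)=\tau_{0,h}\,\tau_{h',h}.$$

This element of $\Gamma$ permutes rows $0,h,h'$ cyclically, preserves second indices, and fixes everything else. Such 3-cycles generate all even permutations of the rows. ∎

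The base $(4m)^4$ is optimal up to a polynomial. If $m$ divides $n$, the group $\mathrm{Sym}(m)^{n/m}$ has order at least $(m/e)^n$ and no $m$-grid.

**Proposition 7.** *Let $Q$ be a function-free standard program with at most $v\ge1$ variables per rule, and let $I$ be an answer set of $Q[D_n]$. Suppose that the group of permutations of the constants of $D_n$ that preserve $I$ has a $(v+1)$-grid of width $t$. Then $Q[D_{n+\ell t}]$ has an answer set for every $\ell\ge0$.*

*Proof.* Put $m=v+1$, and form $D_{n+\ell t}$ by adding rows $m+1,\dots,m+\ell$ of new constants $x_{i,j}$. Every injection $f:\{0,\dots,m\}\to\{0,\dots,m+\ell\}$ induces an injection on constants. It sends $x_{i,j}$ to $x_{f(i),j}$ and fixes the other constants of $D_n$ and $Q$. Extended to atoms and rules, $f$ maps $Q[D_n]$ into $Q[D_{n+\ell t}]$.

Let $I'=\bigcup_f f(I)$. We claim that, for every $f$ and every ground atom $\alpha$ over the constants of $D_n$ and $Q$,

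$$f(\alpha)\in I'\iff\alpha\in I. \tag{10}$$

The direction from right to left is immediate. For the other, suppose $f(\alpha)=f'(\beta)$ with $\beta\in I$. Since $I$ is supported, $\beta$ occurs in a ground rule, and so mentions at most $v$ rows. The map $f^{-1}f'$ is defined and injective on these rows. At least two of the $v+2$ rows remain, so it extends to an even permutation $\sigma$ of $\{0,\dots,m\}$. Then $\alpha=\sigma(\beta)\in I$, which proves (10).

A ground instance in $Q[D_{n+\ell t}]$ substitutes constants from at most $v$ rows. So every rule of this program, including each fact of the database, equals $f(r)$ for some $f$ and some $r\in Q[D_n]$. By (10), $I'$ satisfies it.

Suppose that some $J'\subset I'$ satisfies the reduct for $I'$. Choose $f$ and $\beta\in I$ with $f(\beta)\notin J'$, and put $J=\{\alpha\mid f(\alpha)\in J'\}$. By (10), $J\subset I$. If $r\in Q[D_n]^I$, then (10) shows that $f(r)$ is in the reduct for $I'$. Hence $J'\models f(r)$, and so $J\models r$. This contradicts the assumption that $I$ is an answer set. Thus $I'$ is an answer set. ∎

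*Proof of Theorem 3.* Let $n$ be prime. By Proposition 2, $Q[D_n]$ has an answer set $I$. Permuting the constants of $D_n$ maps answer sets to answer sets. If there are fewer than $n!/(4v+4)^{4n}$ of them, the stabilizer of $I$ has order greater than $(4v+4)^{4n}$. By Proposition 6, it has a $(v+1)$-grid of some width $t\ge1$. Proposition 7 with $\ell=n$ then gives an answer set of $Q[D_{n(t+1)}]$. But $n(t+1)$ is composite, which contradicts Proposition 2. ∎

The base of the exponential must depend on $Q$. For fixed $k$, a compilation of $P_{prime}$ can guess an ordered partition into classes of size $k$, the last possibly smaller. It can then test primality by stratified rules over the ordered classes. This gives at most $n!/(k!)^{\lfloor n/k\rfloor}$ answer sets, and $(k!)^{1/k}$ is unbounded.

## Conclusion

FLP programs with variables compile one-to-one into standard programs, and SFLP programs in general do not. Without function symbols or a built-in order, a compilation may have to repeat an answer set $n!/2^{O(n)}$ times, and $n!$ repetitions suffice. With function symbols there may be no compilation. Both results have the same cause. Satisfying a reduct is a universal condition, so it passes to substructures and obeys compactness. Being supported requires that some rule instance exist, and has neither property.

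Several ingredients have predecessors. Automorphism arguments against unique solutions on unordered structures are familiar from implicit definability (Kolaitis 1990). The closest result to Proposition 6 that we know is by Kempe, Pyber, and Shalev (2007). They show that a permutation group of large order contains a nontrivial element of small support, and they also combine (G1) and (G2) on block systems. We need a whole alternating group that fixes all other points, and the choice of $\Lambda$ by maximizing $\Phi$ makes this possible. The final commutator step is a version of Bochert's classical argument (see Dixon and Mortimer 1996). The link between supported models of definite programs and infinite paths goes back to Blair (1982). Theorem 1 uses $P_1$ to place that link inside the stability check.

The restriction on built-ins in Theorem 3 is essential: given an order on the constants, the construction of Proposition 5 becomes one-to-one. Theorem 2 is unaffected by any built-ins that are evaluated during grounding.

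It remains open which syntactic classes of non-convex programs with variables have one-to-one SFLP-compilations, and whether similar lower bounds hold for chain answer sets (Alviano and Faber 2019).

## References

Alviano, M., and Faber, W. 2014. Semantics and compilation of answer set programming with generalized atoms. arXiv:1405.1287.

Alviano, M., and Faber, W. 2015. Supportedly stable answer sets for logic programs with generalized atoms. In *RR 2015*, LNCS 9209, 30–44.

Alviano, M., and Faber, W. 2019. Chain answer sets for logic programs with generalized atoms. In *JELIA 2019*.

Alviano, M.; Faber, W.; and Gebser, M. 2015. Rewriting recursive aggregates in answer set programming: back to monotonicity. *Theory and Practice of Logic Programming* 15(4–5):559–573.

Blair, H. A. 1982. The recursion-theoretic complexity of the semantics of predicate logic as a programming language. *Information and Control* 54:25–47.

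Dixon, J. D., and Mortimer, B. 1996. *Permutation Groups*. Springer.

Eiter, T., and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15:289–323.

Eiter, T., and Gottlob, G. 1997. Expressiveness of stable model semantics for disjunctive logic programs with functions. *Journal of Logic Programming* 33(2):167–178.

Eiter, T.; Gottlob, G.; and Mannila, H. 1997. Disjunctive Datalog. *ACM Transactions on Database Systems* 22(3):364–418.

Faber, W.; Leone, N.; and Pfeifer, G. 2011. Semantics and complexity of recursive aggregates in answer set programming. *Artificial Intelligence* 175(1):278–298.

Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer.

Kempe, J.; Pyber, L.; and Shalev, A. 2007. Permutation groups, minimal degrees and quantum computing. *Groups, Geometry, and Dynamics* 1(4):553–584.

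Kolaitis, P. G. 1990. Implicit definability on finite structures and unambiguous computations. In *LICS 1990*, 168–180.

Lifschitz, V., and Turner, H. 1994. Splitting a logic program. In *ICLP 1994*, 23–37.

Marek, V. W.; Nerode, A.; and Remmel, J. B. 1994. The stable models of a predicate logic program. *Journal of Logic Programming* 21(3):129–154.

Praeger, C. E., and Saxl, J. 1980. On the orders of primitive permutation groups. *Bulletin of the London Mathematical Society* 12:303–307.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Scott, L. L. 1980. Representations in characteristic $p$. In *Proceedings of Symposia in Pure Mathematics* 37, 319–331.
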